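# Equilibria of Anonymous Two-Action Games with Constant-Degree Utilities Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoulakis et al. [2026] compute exact Nash equilibria of two-action anonymous games with linear utilities in polynomial time, and they note that polynomial utilities of any constant degree admit an FPTAS. The known hardness results for anonymous games [Chen et al., 2015, Liu, 2026] do not reach these classes. They recover the strategies of individual opponents from the distribution of the count, whereas a utility of constant degree sees only constantly many moments of that distribution. We prove that constantly many moments already make the problem hard: computing an equilibrium to exponential accuracy is PPAD-complete for two actions and utilities of degree 16. The same holds for games in which players do not distinguish between counts of 16 or more. The proof goes through a new PPAD-hard problem, a system of univariate cubic equations that interact only through thirteen sums.

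## 1 Introduction

A person deciding whether to volunteer, vaccinate or join a strike often cares only about how many others do so. *Anonymous games* model such decisions. Every player has her own utility function, and it depends on her action and on the number of opponents choosing each action.

On the algorithmic side, these games admit a PTAS for any constant number of actions [Daskalakis and Papadimitriou, 2015], with further guarantees due to Goldberg and Turchetta [2017] and Cheng et al. [2017]. On the hardness side, Chen et al. [2015] proved PPAD-completeness at exponentially small error with seven actions, and Liu [2026] reduced the number of actions to two. Liu [2026] and Cheng [2027] also give conditional lower bounds against an FPTAS.

Fasoulakis et al. [2026] showed that restricting the *degree* of the utilities can remove the hardness. With two actions and linear utilities, expected payoffs depend on a single moment, and an exact equilibrium can be found in polynomial time. For any constant degree they observe that an FPTAS exists. It is natural to hope that all of these games can be solved to high accuracy. Each player is described by constantly many numbers and observes constantly many statistics, so she cannot identify the strategies of individual opponents, as the existing reductions require. This leads to the question we study:

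*Do two-action anonymous games remain tractable when payoffs depend on a constant number of moments rather than one?*

**Our contributions.** The answer is negative, unless all of PPAD can be solved in polynomial time.

**Theorem 1** (Informal; Formal Version in Theorem 4)**.** *Computing an exponentially accurate Nash equilibrium of a two-action anonymous game is PPAD-complete even if all utilities are polynomials of degree at most 16 in the count $c$. It is also PPAD-complete if all utilities depend on $c$ only through $\min\{c,16\}$.*

Exponential accuracy is the appropriate substitute for exact computation here, because equilibria can be irrational with three players, and hence with degree two [Goldberg and Turchetta, 2017]. Theorem 1 implies the PPAD-hardness of general anonymous games proved by Chen et al. [2015] and Liu [2026], and it locates that hardness inside a class that has an FPTAS.

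The main ingredient does not involve games.

**Theorem 2** (Informal; Formal Version in Theorem 3)**.** *It is PPAD-hard to solve, to exponential accuracy, equations $P_i(\xi_i)=\ell_i(\boldsymbol x)$, where each $P_i$ is a monic cubic, each $\ell_i$ is linear, and $\boldsymbol x$ lists the sums of the variables over thirteen groups.*

**Technical Overview.** A cubic with three real roots can store a digit. We show that a single group of cubics can be forced to spell out all the digits of a real number, provided that the number is close to a codeword. Four such *readers* suffice to evaluate a planar vector field whose zeros solve a given End-of-Line instance.

To turn the equations into a game, we give all the players of a group nearly the same small probability. A few moments then reveal the group sums. A player can also read her own probability, since it is missing from the count she observes. The difficulty is to exclude equilibria far from this configuration, because any player can take over the role of any other. Six auxiliary players achieve this, independently of the number of variables.

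Several ideas come from earlier work. Drawing End-of-Line in the plane is due to Chen and Deng [2009], and our encoding uses the compute-and-uncompute method of Bennett [1973]. Reading one's own strategy from its absence goes back to Daskalakis and Papadimitriou [2015]. The three-action lower bound of Liu [2026] is the closest in technique. It also encodes variables as displacements from reference probabilities, divides by a reference generating function, and uses cubic equations to dominate quadratic errors. There, every variable is estimated separately, and the degree grows with the instance.

## 2 Preliminaries

**Notation.** Vectors are boldface, except for digit strings. We write $e_j$ for the $j$th elementary symmetric polynomial and $[w^k]f$ for a coefficient of a power series. The expression $a=b\pm\tau$ means $|a-b|\le\tau$. We use three piecewise linear functions:
$$\langle t\rangle=\max\{-1,\min\{1,t\}\},\qquad H(t)=\tfrac12(1+\langle t\rangle),\qquad \chi(t)=\max\{0,\min\{1,3-|t|\}\}.$$

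**Anonymous Games.** There are $n$ players with actions 0 and 1. Player $i$ receives $u_i(s,c)\in[0,1]$ when she plays $s$ and exactly $c$ opponents play 1. In a mixed profile $\boldsymbol p$ she plays 1 with probability $p_i$. We let $\Delta_i$ denote the expectation of $u_i(1,c)-u_i(0,c)$.

**Polynomial and Capped Utilities.** A game has *degree $d$* if every $u_i(s,\cdot)$ is a rational polynomial of degree at most $d$. It is *$d$-capped* if $u_i(s,c)$ depends on $c$ only through $\min\{c,d\}$. We treat both classes together. Let $\hat c=c$ in the polynomial case and $\hat c=\min\{c,16\}$ in the capped case. For the player under consideration, set $b_j=\mathbb E\binom{\hat c}{j}$ for $0\le j\le16$. Since $\mathbb E\binom cj=e_j(\boldsymbol p_{-i})$, in both cases
$$n^{-j}e_j(\boldsymbol p_{-i})\le b_j\le e_j(\boldsymbol p_{-i}),\qquad b_j=e_j(\boldsymbol p_{-i})\pm n^je_{17}(\boldsymbol p_{-i}).\tag{1}$$

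**Nash Equilibrium.** A profile is an $\epsilon$-approximate Nash equilibrium if no unilateral deviation gains more than $\epsilon$. It is *$\delta$-well-supported* if $p_i>0$ implies $\Delta_i\ge-\delta$, and $p_i<1$ implies $\Delta_i\le\delta$.

**End-of-Line.** Two circuits $\mathsf S,\mathsf P$ define a graph on bit strings, with an edge $u\to v$ when $\mathsf S(u)=v\ne u$ and $\mathsf P(v)=u$. A vertex is *unbalanced* if its in-degree differs from its out-degree. The all-zero string has an outgoing edge and no incoming edge, and the task is to find another unbalanced vertex. This problem is PPAD-complete [Papadimitriou, 1994].

## 3 Hardness of cubic systems of constant width

**Definition 1** (Cubic system)**.** *A cubic system of width $K$ has real variables $\xi_i$, partitioned into $K$ groups with sums $\boldsymbol x=(x_1,\dots,x_K)$. Each variable comes with a monic rational cubic $P_i$ and a rational linear form $\ell_i$. A $\delta$-solution satisfies $P_i(\xi_i)=\ell_i(\boldsymbol x)\pm\delta$ for all $i$.*

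We freely use affine right-hand sides and weighted group sums $\sum_iw_i\zeta_i$. To return to Definition 1, substitute $\xi_i=w_i\zeta_i$, multiply the equation by $w_i^3$, move constants into $P_i$, and decrease $\delta$.

### 3.1 Building blocks

We first make the edges of End-of-Line almost linear. Our cubics will have the roots $0,\frac13,1$, so we write $\mathcal Z=\{0,\frac13,1\}^N$.

**Lemma 1** (Encoding)**.** *For every End-of-Line instance there is a directed graph $\Gamma$ on $\{0,1\}^N$, with in- and out-degrees at most one, that has the following properties. The objects named in (a) and (b) are computable in polynomial time.*

*(a) A vertex $z^\circ$ has an outgoing edge and no incoming edge. It is the only non-isolated vertex with first coordinate 1. Every other unbalanced vertex yields a solution of the instance.*

*(b) There are an affine function $k$, vectors $d_1,\dots,d_m\in\{0,1\}^N$, and a linear map $T$, each coordinate of which is zero or a coordinate of its argument. If $z$ has an outgoing edge, then $k(z)\in[m]$ and the successor of $z$ is $z^+=Tz+d_{k(z)}$. Every other $z\in\mathcal Z$ has $|k(z)|\ge5m$.*

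*(c) Statement (b) also holds for incoming edges and predecessors $z^-$, with its own $k$, $T$ and $d_1,\dots,d_m$.*

The next lemma lets one group evaluate a sum of clamps $\langle\cdot\rangle$, since the cube root of an affine form is a variable with the equation $\zeta^3=\ell(\boldsymbol x)$.

**Lemma 2** (Clamps)**.** *Given $R\ge2$ and $\beta\in(0,1)$, one can compute in time $\mathrm{poly}(\log R,1/\beta)$ a function $h(t)=\sum_lw_l(s_lt+t_l)^{1/3}$ with rational parameters, such that $|h|\le2$ on $\mathbb R$ and $h(t)=\langle t\rangle\pm\beta$ for $|t|\le R$.*

The last block reads digits. Let $Q=10^6$.

**Lemma 3** (Reader)**.** *Let $W\ge10$ and $\tau\in(0,1)$, and let $L$ be a perfect cube exceeding a suitable fixed polynomial in $Q^NW/\tau$. Given rational weights $\theta_j=LQ^{N-j}\pm L/100$ for $j\in[N]$ and an affine form $v$, one can construct a group and an affine form $r$ such that in every $L^{-4}$-solution:*

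*(a) $|r|\le L^3(|v|+LQ^N)$.*

*(b) If $|r|\le W$, then $v=\boldsymbol\theta\cdot z+r\pm\tau$ for some $z\in\mathcal Z$.*

*(c) If $|r|>W$ and $|v-\boldsymbol\theta\cdot z|\le L/100$ for some $z\in\{0,1\}^N$, then $\operatorname{sgn}(r)(v-\boldsymbol\theta\cdot z)\ge W-1$.*

Part (c) is essential. Although the cubics have several roots, it says that *no* solution overlooks a nearby Boolean codeword.

### 3.2 The planar field

Let $\operatorname{pos}(z)=L\sum_jQ^{N-j}z_j$ and $M=LQ^{N-1}$. Distinct strings in $\mathcal Z$ have positions at least $L/4$ apart. Moreover, $\operatorname{pos}(z^\circ)\in[M,1.1M]$, and all other non-isolated vertices have positions below $M/4$.

For a point $(X,Y)$, write $X_z=X-\operatorname{pos}(z)$ and $Y_z=Y-\operatorname{pos}(z)$. Let $u$ be the vertex with an outgoing edge and $|Y_u|\le4$, and set $\chi_Y=\chi(Y_u)$. If no such vertex exists, set $\chi_Y=0$. Define $v$ and $\chi_X$ in the same way, using $X$ and incoming edges. Whenever the relevant vertices exist, set
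$$\psi_{\rm row}=H(Y_u)\big(H(X_{u^+})-H(X_u)\big),\qquad \psi_{\rm col}=H(X_v)\big(H(Y_{v^-})-H(Y_v)\big),$$
$$\psi_{\rm joint}=H(X_v)H(Y_u)\big(\mathbb 1[v=u^+]-\mathbb 1[v=u]\big).$$
With $\mathcal E(t)=e^{2\pi\mathrm it}$, define
$$\begin{aligned}F(X,Y)={}&(1-\chi_X)(1-\chi_Y)+(1-\chi_X)\chi_Y\,\mathcal E(\psi_{\rm row})+\chi_X(1-\chi_Y)\,\mathcal E(\psi_{\rm col})\\&+\chi_X\chi_Y\,\mathcal E(\psi_{\rm row}+\psi_{\rm col}-\psi_{\rm joint}).\end{aligned}\tag{2}$$
Geometrically, the vertices lie on the diagonal, and each edge is a horizontal segment followed by a vertical one. The field makes one full turn across each segment.

**Lemma 4** (Properties of the field)**.** *We have $|F|\le1$ everywhere. In addition:*

*(a) $|F|=1$, unless $|X_z|,|Y_z|\le3$ for an unbalanced vertex $z$.*

*(b) $F=1$ if $X<-3$ or $Y\notin[-3,2M]$.*

*(c) $F=-e^{\pi\mathrm i\langle Y_{z^\circ}\rangle}$ if $|X-M/2|\le1$.*

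We evaluate $F$ with four readers, seven groups of bounded features, and two output groups that feed back into $X$ and $Y$. This gives the following theorem. All proofs for this section are in Section A.

**Theorem 3.** *Given an End-of-Line instance, one can construct in polynomial time a cubic system of width 13 and a rational $\delta_0\in(0,1)$ such that every $\delta_0$-solution yields a solution of the instance in polynomial time.*

## 4 From cubic systems to anonymous games

Our game will satisfy the equations only up to a common unknown offset. Call $\boldsymbol\xi$ a *balanced $\delta_1$-solution* if $|\sum_i\xi_i|\le1$ and, for some $\mu\in\mathbb R$,
$$P_i(\xi_i)=\ell_i(\boldsymbol x)+\mu\pm\delta_1\quad\text{for all }i.$$
One more group removes the offset.

**Lemma 5** (Balancing)**.** *Given a cubic system and $\delta_0\in(0,1)$, one can add one group in polynomial time so that every balanced $\delta_0/4$-solution restricts to a $\delta_0$-solution of the original system.*

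Fix the resulting system of width 14. Let $a_i\in[14]$ be the group of variable $i$, and write $\ell_i(\boldsymbol x)=\sum_b\ell_{ib}x_b$. The game depends on a small rational $\omega>0$, through
$$\gamma=\omega^8,\qquad\eta=\omega^{32},\qquad\delta=\eta^4,\qquad\omega_j=\omega^{2^{j-1}}\quad(1\le j\le5).$$
The notation $O^*(\cdot)$ hides factors $2^{\mathrm{poly}}$ in the size of the End-of-Line instance that *do not depend on $\omega$*. We choose $\omega=2^{-\mathrm{poly}}$ last, small enough to dominate the finitely many such factors below.

### 4.1 The game

We specify each $\Delta_i$ as a linear combination of $b_0,\dots,b_{16}$, and we normalize the utilities at the end. There are two *regulators* $A,B$ and four *guards* $G_1,\dots,G_4$, with
$$\Delta_A=1-2b_1+10b_2,\qquad\Delta_B=b_1-\tfrac14,\qquad\Delta_{G_j}=b_{j+2}-\omega_j.$$
There is also one *main player* for each variable. Her probability defines $\xi_i$ through
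$$p_i=\eta(a_i+\gamma\xi_i).\tag{3}$$
Her payoff uses three ingredients.

**Reference profile.** Let $m_j=e_j(\eta\boldsymbol a)$, and set
$$E^*(w)=\Big(1+\big(\tfrac14-m_1\big)w\Big)\Big(1+\frac{1-2m_1+10m_2}{2-10m_1}\,w\Big)\prod_l(1+\eta a_lw),\qquad g_k=[w^k]\,\frac{\sum_jb_jw^j}{E^*(w)}.$$
For $k\le5$, the quantity $g_k$ is a combination of $b_0,\dots,b_k$ with coefficients $O^*(1)$.

**Coupling coefficients.** For a main player $i$, consider the $14\times14$ integer matrix
$$J^i_{jb}=[w^{j-1}]\,\frac{\prod_{l\ne i}(1+a_lw)}{1+bw}.$$
It is a unit triangular matrix times the Vandermonde matrix $((-b)^{j-1})$, so it is invertible. Define $\rho^0_{ij}$ by $\sum_j\rho^0_{ij}J^i_{jb}=\ell_{ib}$ for all $b$. Let $\Lambda=1+\max_{i,j}|\rho^0_{ij}|$, and set
$$\rho_{ij}=\rho^0_{ij}-\Lambda\big(1+a_i\mathbb 1[j<14]\big)\le-1.$$

**Own cubic.** Let $h_i=\sum_{j=0}^{13}e_j(\boldsymbol a_{-i})$ and $\tilde P_i(\xi)=P_i(\xi)+(\Lambda h_i-\ell_{i,a_i})\xi$. Define coefficients $q_{ik}=O^*(\eta^{3-k})$ by
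$$-(\gamma\eta)^3\tilde P_i\Big(\frac{p-\eta a_i}{\gamma\eta}\Big)=-p^3+q_{i2}p^2+q_{i1}p+q_{i0}.$$

The payoff difference of main player $i$ is $\Delta_i=\mathrm{Own}_i+\mathrm{Read}_i$, where
$$\mathrm{Own}_i=g_3-\tfrac{70}3g_4-\tfrac{200}3g_5+q_{i2}g_2-q_{i1}g_1+q_{i0},$$
$$\mathrm{Read}_i=\gamma^2\eta^3\sum_{j=1}^{14}\rho_{ij}\big(8\eta^{-j}b_{j+2}-e_j(\boldsymbol a_{-i})\big).$$

### 4.2 Characterization of the equilibria

Fix any $\delta$-well-supported equilibrium. Let $\nu_j$ be the value of $e_j$ at the probabilities of the guards and the main players, and let $\sigma=\nu_1$. The following four lemmas locate the equilibrium with increasing precision.

**Lemma 6** (Regulators)**.** *We have $p_A,p_B\ge1/12$. If $\sigma\le1/10$, then up to errors $O^*(\delta+\sigma^{16})$,*
$$p_A=\tfrac14-\sigma,\qquad p_B=\frac{1-2\sigma+10\nu_2}{2-10\sigma}.$$

**Lemma 7** (Guards)**.** *We have $\sigma=O^*(\omega)$.*

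**Lemma 8** (Reading one's own strategy)**.** *All guards play 0, $\sigma=O^*(\eta)$, and $|\sum_i\xi_i|\le1$. There is a number $\mu_0$ such that every main player has*
$$\mathrm{Own}_i=\mu_0-(\gamma\eta)^3\tilde P_i(\xi_i)+O^*(\eta^4).$$

**Lemma 9** (Decoding)**.** *The vector $\boldsymbol\xi$ is a balanced $O^*(\gamma)$-solution.*

These lemmas are proved in Section B, where we also derive the main result from them.

**Theorem 4.** *For every fixed rational $\alpha>0$, computing a $2^{-n^\alpha}$-approximate Nash equilibrium of an $n$-player two-action anonymous game of degree 16 is PPAD-complete. The same holds for 16-capped games.*

**Remark 1** (Dependence on the accuracy)**.** Constant-degree games can be solved in time polynomial in the input size and $1/\epsilon$ [Fasoulakis et al., 2026, Remark 1]. By Theorem 4, no algorithm or efficiently computable dynamics replaces $1/\epsilon$ with $\log(1/\epsilon)$ at degree 16, unless PPAD is solvable in polynomial time. Constant-rank bimatrix games show the same combination of an FPTAS with PPAD-hardness [Kannan and Theobald, 2010, Mehta, 2014].

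## 5 Conclusion

One moment makes two-action anonymous games easy, while sixteen make them PPAD-complete. We have not determined the exact threshold: degrees 2 through 15 remain open, and the quadratic case is the most interesting of these. Our theorem concerns two actions, so it does not settle the conjecture of Fasoulakis et al. [2026] on linear utilities with more actions.

## A Omitted proofs from Section 3

*Proof of Lemma 1.* A half-adder maps bits $s,s'$ to the unique bits $t,t'$ with $s+s'=2t+t'$. Half-adders and the constant 1 are universal. Use them to build a circuit that, on input $u$, computes $\mathsf S(u)$, $\mathsf P(u)$, and three bits indicating whether $u$ has an outgoing edge, has an incoming edge, and is all-zero. We may assume that each of these outputs is the output of a gate. Let $\mathsf W_j(u)$ list the outputs of the first $j$ gates, and let $\mathsf W=\mathsf W_g$ list all of them.

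Represent a vertex $u$ by $(u,\mathsf W(u))$, and call these strings layer 0. Replace each edge $u\to v$ by a path through the strings
$$(u,\mathsf W(u),v,\mathsf W_j(v))\quad(j=0,\dots,g),\qquad\text{followed by}\qquad(u,\mathsf W_j(u),v,\mathsf W(v))\quad(j=g-1,\dots,0).$$
Each position on this path is its own layer.

Every layer is the set of Boolean solutions of a linear system. The system contains the equations of the gates that are present. In the first half of the path it also states that $u$ has an outgoing edge and $v=\mathsf S(u)$, both read from $\mathsf W(u)$. In the second half it states that $v$ has an incoming edge and $u=\mathsf P(v)$, both read from $\mathsf W(v)$. A step in either direction copies or deletes bits and evaluates at most one gate.

Give each layer $l$ its own block of coordinates and a flag $f_l$. Every flag and every bit $t$ of a block gets a companion coordinate. Impose
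$$f_l+\bar f_l=1,\qquad\sum_lf_l=1,\qquad t+\bar t=f_l\quad\text{for }t\text{ in block }l,$$
together with the system of each layer $l$, with its constants multiplied by $f_l$. Over $\{0,\frac13,1\}$, these equations force all coordinates to be Boolean. They also force one block to hold a string of its layer and all other blocks to vanish. The solutions, joined by the paths above, form $\Gamma$, and all other strings are isolated. Placing the all-zero indicator of layer 0 first gives (a).

For (b), add the equation saying that the outgoing-edge bit of layer 0 equals $f_0$. Write all the equations as $E_1=E_2=\dots=0$, with integer coefficients. Let $s_l$ be the sum of the two inputs of the gate evaluated on leaving layer $l$, with $f_l$ in place of the constant 1. Let $s_l=0$ if no gate is evaluated. Let $m$ be three times the number of layers, and set
$$k(z)=\sum_{l\ge0}\big((3l+1)f_l+s_l\big)+\sum_{j\ge1}C^jE_j(z).$$
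On $\mathcal Z$, each $E_j$ is polynomially bounded, and it is at least $\frac13$ in absolute value when nonzero. So for a large enough polynomial $C$, any violated equation gives $|k(z)|\ge5m$. If no equation is violated, then $k(z)\in[m]$ determines the layer and the outputs of the new gate.

The map $T$ copies the retained bits and their companions from each block to the next. The vector $d_{k(z)}$ supplies the flags, the new gate outputs, and their companions. Part (c) is identical, with the direction reversed. □

*Proof of Lemma 2.* Let $g(t)=2t^{1/3}-(t+1)^{1/3}-(t-1)^{1/3}$, an odd continuous function. It is positive for $t\ge1$ by concavity. It is positive for $0<t<1$ because $(1+t)^{1/3}-(1-t)^{1/3}\le(2t)^{1/3}$. Also, $g(t)=O(\min\{t^{1/3},t^{-5/3}\})$ for $t>0$.

Thus $s\mapsto g(e^s)$ has a finite positive integral. It has finite total variation, since $g$ is bounded and semialgebraic. Its Riemann sums with step $\ln q$ therefore differ from the integral by $O(\ln q)$, uniformly in the offset. Hence there are rationals $q=1+\Theta(\beta)$ and $w>0$ with
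$$w\sum_{j\in\mathbb Z}g(q^jt)=1\pm\beta/4\qquad\text{for all }t>0.$$
We find $w$ by evaluating the sum at $t=1$ numerically.

Let $D=\lceil6/\beta\rceil$, and let $f(t)$ be the left-hand side truncated to $|j|\le O(\beta^{-1}\log(R/\beta))$. Then $f$ is odd and $0\le f\le1+\beta/4$ on $[0,\infty)$. By the decay of $g$, we have $f(t)=1\pm\beta/2$ for $1/D\le t\le R+1$.

Let $h(t)$ be the average of $f(t-c_l)$ over the points $c_l=-1+(2l-1)/D$, $l\in[D]$. The average of $\operatorname{sgn}(t-c_l)$ is $\langle t\rangle\pm1/D$, and at most one $c_l$ is closer than $1/D$ to $t$. So for $|t|\le R$ the total error is at most $\beta/2+3/D\le\beta$. □

*Proof of Lemma 3.* Let $\Pi(\zeta)=\zeta(\zeta-\frac13)(\zeta-1)$ and $\kappa_j=Q^{2(j-N)}L^{-2}$. The group has variables $\zeta_0,\dots,\zeta_N$. Its sum $s$, the form $r$, and its equations are
$$s=L^{1/3}\zeta_0+\sum_{j=1}^N\theta_j\zeta_j,\qquad r=L^3(v-s),\qquad\zeta_0^3+\zeta_0=L^{-1/3}r,\qquad\Pi(\zeta_j)=\kappa_jr.$$
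The distance from any $\zeta$ to the nearest root of $\Pi$ is at most $36|\Pi(\zeta)|$, because the other two roots are at distance at least $\frac16$.

Suppose first that $|r|\le W$. Then $L^{1/3}\zeta_0=r+O(W^3L^{-2/3})$. Each $\zeta_j$ is within $O(W/L^2)$ of a root $z_j$, so $\sum_j\theta_j\zeta_j=\boldsymbol\theta\cdot z+O(Q^NW/L)$. Since $v=s+r/L^3$, we obtain (b). Part (a) is trivial in this case.

Now suppose that $|r|>W$. Then $\zeta_0$ and every $\Pi(\zeta_j)$ have the sign of $r$, and $|\Pi(\zeta_j)|\le2\kappa_j|r|$. If $r>0$, each $\zeta_j$ lies in $(0,\frac13)\cup(1,\infty)$, so $s>0$. If $r<0$, each $\zeta_j$ lies in $(-\infty,0)\cup(\frac13,1)$, so $s<\sum_j\theta_j$. This gives (a).

For (c), set $D_j=\operatorname{sgn}(r)(\zeta_j-z_j)$. For each $j$, either $D_j>0$, or else $-1<D_j<-\frac13$ and $\zeta_j\in(0,1)$. We have
$$\operatorname{sgn}(r)(v-\boldsymbol\theta\cdot z)=|r|/L^3+L^{1/3}|\zeta_0|+\sum_j\theta_jD_j.\tag{4}$$
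We claim that every $D_j$ lies in $(0,\frac16]$. If not, let $j$ be the first exception. If $D_j>\frac16$, then (4) exceeds $\theta_j/6-\sum_{l>j}\theta_l>L/100$, a contradiction.

Otherwise $D_j<-\frac13$ and $\zeta_j\in(0,1)$, which implies $\kappa_j|r|\le1$. Consequently
$$D_l\le72\,Q^{2(l-j)}\ \ (l<j),\qquad D_l\le3\,Q^{2(l-j)/3}\ \ (l>j),\qquad L^{1/3}|\zeta_0|\le2L^{8/9}Q^{N-j},\qquad|r|/L^3\le1.$$
The second bound uses $|\zeta_l-z_l|\le1+|\Pi(\zeta_l)|^{1/3}$. Since $\theta_l\le1.03\,Q^{j-l}\theta_j$, the terms of (4) other than $\theta_jD_j$ add up to at most $\theta_j/10$. So (4) is below $-\theta_j/3+\theta_j/10<-L/100$, again a contradiction.

The claim holds, and (4) is therefore at least $L^{1/3}|\zeta_0|\ge W-1$. □

*Proof of Lemma 4.* Formula (2) is a convex combination of four unit complex numbers, so $|F|\le1$.

For (a), suppose that no unbalanced $z$ has $|X_z|,|Y_z|\le3$. We show that all the unit numbers with positive weight coincide. Assume $0<\chi_X<1$. Then $2<|X_v|<3$, so $H(X_v)\in\{0,1\}$.

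If $H(Y_{v^-})$ is not an integer, then $|Y_{v^-}|<1$, so $u=v^-$ and $\chi_Y=1$. If $H(Y_v)$ is not an integer, then $|Y_v|<1$. In that case $v$ is balanced, so it has an outgoing edge, $u=v$ and $\chi_Y=1$. It follows that $\psi_{\rm col}$ is an integer whenever $\chi_Y<1$. It also follows that
$$\psi_{\rm col}-\psi_{\rm joint}=H(X_v)\big(H(Y_{v^-})\mathbb 1[u\ne v^-]-H(Y_v)\mathbb 1[u\ne v]\big)$$
is an integer whenever $\chi_Y>0$. Thus two terms of positive weight whose weights differ only in the factor $\chi_X$ or $1-\chi_X$ carry the same unit number. The symmetric argument applies when $0<\chi_Y<1$, and (a) follows.

For (b), if $X<-3$ then $\chi_X=0$ and $\psi_{\rm row}=0$. If $Y\notin[-3,2M]$, then $\chi_Y=0$ and $\psi_{\rm col}=0$.

For (c), we have $\chi_X=0$. Also $\psi_{\rm row}=0$ unless $u=z^\circ$, in which case $\psi_{\rm row}=H(Y_{z^\circ})$. Since $H(Y_{z^\circ})$ is an integer wherever $\chi(Y_{z^\circ})<1$, we get $F=\mathcal E(H(Y_{z^\circ}))$, which is the stated value. □

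*Proof of Theorem 3.* Groups 1 and 2 define a point by
$$X=100Mx_1,\qquad Y=\operatorname{pos}(z^\circ)+100Mx_2.$$
Each of these groups will be a fixed linear combination of constantly many functions from Lemma 2. Those functions are bounded on all of $\mathbb R$. Hence $|X|+2M\le R$ and $|Y|+2M\le R$ in every solution, where $R=C_0M$ for an absolute constant $C_0$. Set $W=10m$, and let $\tau$ be a sufficiently small constant multiple of $Q^{-N}$. Then choose $L=2^{\mathrm{poly}}$ large, and put $L'=L/200$.

*Readers.* With the data of Lemma 1(b), let
$$\lambda(z)=k(z)+\frac{\operatorname{pos}(Tz)}{8R}.$$
The second term lies in $[0,\frac18]$ on $\mathcal Z$. The coefficients of $\lambda$ do not depend on $L$, so we may assume that they and all values of $\lambda$ on $\mathcal Z$ are at most $L/1000$ in absolute value.

Attach two readers to $Y$. The first has input $Y$ and $\boldsymbol\theta\cdot z=\operatorname{pos}(z)$. The second has input $Y-\lambda(0)$ and $\boldsymbol\theta\cdot z=\operatorname{pos}(z)+\lambda(z)-\lambda(0)$. Call their forms $r$ and $r'$, and let $o=r-r'$. Lemma 3 and the separation of positions give three facts.

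1. If $z$ is Boolean and $|Y_z|\le L'$, then $\langle r/4\rangle=\langle Y_z/4\rangle\pm\tau$. This follows from part (b) when $|r|\le W$, and from part (c) otherwise.
2. If $u$ has an outgoing edge and $|Y_u|\le4$, then $o=\lambda(u)\pm2\tau$, and in particular $|o|\le2m$. Indeed, part (c) forces $|r|,|r'|\le W$, and part (b) then applies to both readers with $z=u$.
3. If $|r|<3$ and $|o|<3m$, then such a vertex $u$ exists. Indeed, part (b) applies to both readers and gives the same $z\in\mathcal Z$. This string has $|Y_z|\le4$ and $|k(z)|<5m$, so it has an outgoing edge.

*Features.* Define $\phi_1=\langle r/4\rangle$, $\phi_2=\langle o/(4m)\rangle$, and
$$\phi_3=\sum_{j=1}^m\Big\langle\frac{X-\operatorname{pos}(d_j)-8R(o-j)}{L'}\Big\rangle+\sum_{j=1}^{m-1}\big\langle4(o-j)-2\big\rangle.$$
As $o$ increases, the $j$th term of the first sum falls from 1 to $-1$ within $[j-\frac14,j+\frac14]$. The $j$th term of the second sum rises from $-1$ to 1 on $[j+\frac14,j+\frac34]$. So $\phi_3$ always lies in $[-1,1]$, and it equals the $j$th term of the first sum when $|o-j|\le\frac14$. When $u$ exists, Fact 2 and Lemma 1(b) therefore give
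$$\phi_3=\langle X_{u^+}/L'\rangle+O(\tau Q^N).\tag{5}$$
Define two more readers and features $\phi_4,\phi_5,\phi_6$ symmetrically, exchanging $X$ with $Y$ and successors with predecessors. Finally, let $\phi_7=\langle(X-Y)/L'\rangle$.

*Evaluating the field.* Let $h_Y=H(4\phi_1)$ and $h_X=H(4\phi_4)$, and define
$$\operatorname{step}(\phi,h)=\chi(4\phi)\,h+(1-\chi(4\phi))\,H(2\phi).$$
Let $\Phi(\phi_1,\dots,\phi_7)$ be the right-hand side of (2) after the substitutions
$$\chi_Y\to\chi(4\phi_1)\chi(4\phi_2),\qquad\chi_X\to\chi(4\phi_4)\chi(4\phi_5),\qquad\psi_{\rm joint}\to h_Xh_Y\big(\chi(4\phi_3)-\chi(4\phi_7)\big),$$
$$\psi_{\rm row}\to h_Y\big(\operatorname{step}(\phi_3,h_X)-\operatorname{step}(\phi_7,h_X)\big),\qquad\psi_{\rm col}\to h_X\big(\operatorname{step}(\phi_6,h_Y)-\operatorname{step}(-\phi_7,h_Y)\big).$$
The function $\Phi$ is Lipschitz and does not depend on the instance.

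By Facts 1–3, the substitute for $\chi_Y$ is correct up to $O(\tau)$, and it vanishes when $u$ does not exist. By the version of Fact 1 for $X$, every Boolean $z$ satisfies
$$\operatorname{step}(\langle X_z/L'\rangle,h_X)=H(X_z)+O(\tau).$$
When $u$ exists, we have (5), $h_Y=H(Y_u)+O(\tau)$, and $\phi_7=\langle X_u/L'\rangle+O(1/L)$. Hence the substitute for $\psi_{\rm row}$ is correct up to $O(\tau Q^N)$. The same reasoning covers $\chi_X$ and $\psi_{\rm col}$.

When both $u$ and $v$ exist, every Boolean $z$ has $|X_z|\le4$ if $z=v$, and $|X_z|>L'$ otherwise. So $\chi(4\phi_3)=\mathbb 1[v=u^+]$ and $\chi(4\phi_7)=\mathbb 1[v=u]$. Altogether,
$$\Phi(\boldsymbol\phi)=F(X,Y)+O(\tau Q^N).$$

*Completing the system.* By the theorem of Cybenko [1989], finite sums $\sum_lw_lH(\ell_l(\boldsymbol\phi))$ with affine $\ell_l$ are uniformly dense in the continuous functions on a cube. Fix rational sums of this kind for the real and imaginary parts of $\Phi$, giving a function $\hat\Phi$ within $1/200$ of $\Phi$ on $[-2,2]^7$.

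Using Lemma 2, let seven groups compute $\phi_1,\dots,\phi_7$. Let groups 1 and 2 compute the real and imaginary parts of
$$\hat\Phi-2H(X-M/2)-\tfrac{\mathrm i}5\langle Y_{z^\circ}\rangle,$$
where $\hat\Phi$ is applied to the sums of the seven feature groups, and constants are written as multiples of $\langle1\rangle$. With the four readers, there are 13 groups.

By Lemma 3(a) and the bound $|h|\le2$, the arguments of all clamps are bounded in advance by $2^{\mathrm{poly}}$. Apply Lemma 2 with this range and with $\beta$ a small constant multiple of $1/m$. An error $\delta_0$ in an equation changes a cube root by at most $2\delta_0^{1/3}$. So for a suitable $\delta_0=2^{-\mathrm{poly}}$, every $\delta_0$-solution satisfies
$$x_1+\mathrm ix_2=F(X,Y)-2H(X-M/2)-\tfrac{\mathrm i}5t\pm\tfrac1{100},\qquad\text{where }t=\langle Y_{z^\circ}\rangle.\tag{6}$$

*Locating a solution.* There are three cases.

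If $X>M/2+1$, then (6) gives $x_1<0$, which contradicts $X>0$.

If $|X-M/2|\le1$, then Lemma 4(c) gives $x_2=-\sin\pi t-t/5\pm\frac1{100}$. Since $x_2$ and $t$ have the same sign, $|t|\le\frac1{20}$. Then $x_1\le-\cos\pi t+\frac1{100}<0$, the same contradiction.

Hence $X<M/2-1$. Now $x_1<\frac1{200}$, so (6) gives $F\ne1$. By Lemma 4(b), $X\ge-3$ and $Y\in[-3,2M]$, and so $|x_1|,|x_2|\le\frac1{50}$. Then (6) gives $|F|<1$. By Lemma 4(a), $X$ is within 3 of the position of an unbalanced vertex, which is not $z^\circ$ because $X<M/2$. We read this vertex from the base-$Q$ digits of the integer nearest to $X/L$. □

## B Omitted proofs from Section 4

*Proof of Lemma 5.* Add a group with variables $\xi',\xi''$, sum $x'=\xi'+\xi''$, and equations
$$\xi'^3=0,\qquad\xi''^3+C\xi''=Cx',$$
where $C$ is chosen below. It suffices to show that every balanced $\delta_0/4$-solution has $|\mu|\le\delta_0/2$. Suppose that $\mu>\delta_0/2$; the other sign is symmetric.

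Let $\Xi$ be the largest absolute value of an original variable. The original equations give $\xi_i^3=\mu+O^*(1+\Xi^2)$, with hidden factors independent of $C$. Thus $\Xi=O^*(1+\mu^{1/3})$, and every original variable satisfies
$$\xi_i^3\ge\mu-O^*(1+\mu^{2/3})\ge-O^*(1).$$
The new equations give $\xi'^3\ge\delta_0/4$ and $\xi''^3\ge C\xi'$. For a large enough $C=2^{\mathrm{poly}}$, the sum of all variables exceeds 1, a contradiction. □

*Proof of Lemma 6.* Let $\pi$ be the probability that at least one guard or main player plays 1. The payoff difference of $A$ is 1 at count 0, is $-1$ at count 1, and is at least 7 at all larger counts. Therefore
$$\Delta_A\ge(1-p_B)(1-2\pi)+p_B(8\pi-1),\qquad\max\{\pi,p_A\}-\tfrac14\le\Delta_B\le p_A+\sigma-\tfrac14.$$
In particular, $p_A=1$ implies $p_B=1$.

If $\pi\ge\frac13$, then $p_B=1$, and consequently $p_A=1$. If $\frac17\le\pi<\frac13$, then $\Delta_A\ge\frac17$, so again $p_A=p_B=1$. If $\pi<\frac17$, then $\sigma\le-\ln(1-\pi)<0.16$. In this case $p_B<\frac1{12}$ would force $p_A=1$ and hence $p_B=1$. So $p_B\ge\frac1{12}$, and $\Delta_B\ge-\delta$ gives $p_A\ge0.09-\delta\ge\frac1{12}$.

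Now let $\sigma\le\frac1{10}$, so that $\nu_2\le\frac1{200}$. If $p_B=1$, then $\Delta_A\le8\sigma-1+10\nu_2<-\delta$, since capping can only decrease $\Delta_A$. This contradicts $p_A>0$. Hence both regulators mix, and $|\Delta_A|,|\Delta_B|\le\delta$. By (1), up to errors $O^*(\sigma^{16})$,
$$\Delta_B=p_A+\sigma-\tfrac14,\qquad\Delta_A=1-2\sigma+10\nu_2-p_B(2-10\sigma).$$
The two formulas follow. □

*Proof of Lemma 7.* We prove $\nu_j=O^*(\omega_j)$ for $j=5,4,\dots,1$.

If no main player has positive probability, then $\nu_5=0$, because there are only four guards. Otherwise some main player $i$ has $\Delta_i\ge-\delta$. All the $\rho_{ij}$ are at most $-1$, so
$$\Delta_i\le O^*(1)-8\gamma^2\eta^{-1}b_6.$$
Hence $b_6=O^*(\eta/\gamma^2)=O^*(\omega_5)$. By (1) and Lemma 6, every product of four probabilities of guards and main players other than $i$ is $O^*(\omega_5)$. Each monomial of $\nu_5$ is bounded by such a product, so $\nu_5=O^*(\omega_5)$.

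Now let $j\le4$, and assume that $\nu_{j+1}=O^*(\omega_j^2)$. Let $y$ be the probability of $G_j$, and define $\nu'_k$ as $\nu_k$ with $G_j$ omitted. The opponents of $G_j$ satisfy
$$e_{j+2}=p_Ap_B\nu'_j+(p_A+p_B)\nu'_{j+1}+\nu'_{j+2}.$$
Since $\nu'_{k+1}\le n\nu'_k$, Lemma 6 and (1) show that her $b_{j+2}$ is within a polynomial factor of $\nu'_j$.

If $y>0$, then $b_{j+2}\ge\omega_j-\delta\ge\omega_j/2$. Together with $y\nu'_j\le\nu_{j+1}$, this gives $y=O^*(\omega_j)$. That bound is trivial when $y=0$, so in both cases $y<1$. Therefore $b_{j+2}\le\omega_j+\delta$, and $\nu'_j=O^*(\omega_j)$. We conclude that $\nu_j=\nu'_j+y\nu'_{j-1}=O^*(\omega_j)$. □

*Proof of Lemma 8.* Set $\vartheta=\sigma+\eta$, $t=\sigma-m_1$ and $s=\nu_2-m_2$. Then $t=O^*(\vartheta)$ and $s=O^*(\vartheta^2)$, and $\vartheta=O^*(\omega)$ by Lemma 7. Define
$$U(w)=\sum_kU_kw^k=\frac{\prod_l(1+p_lw)}{E^*(w)},$$
where the product is over all players.

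*First-order expansion.* In this paragraph, $\approx$ denotes equality up to $O^*(\vartheta|t|+\vartheta^3)$. By Lemma 6, the deviations of $p_A$ and $p_B$ from their values in $E^*$ are $\approx-t$ and $\approx\frac32t+5s$, respectively. Hence, coefficientwise through $w^5$,
$$U(w)\approx1+tw+sw^2-\frac{tw}{1+w/4}+\frac{(\frac32t+5s)w}{1+w/2}.$$
Explicitly,
$$U_1\approx\tfrac32t+5s,\quad U_2\approx-\tfrac12t-\tfrac32s,\quad U_3\approx\tfrac5{16}t+\tfrac54s,\quad U_4\approx-\tfrac{11}{64}t-\tfrac58s,\quad U_5\approx\tfrac{23}{256}t+\tfrac5{16}s.$$
Let $\mu_0=U_3-\frac{70}3U_4-\frac{200}3U_5$ and $\mu_1=U_2-\frac{70}3U_3-\frac{200}3U_4$. The two constants were chosen to make the following three quantities proportional:
$$\mu_0\approx-\tfrac53(t+3s),\qquad\mu_1\approx\tfrac{11}3(t+3s),\qquad U_2\approx-\tfrac12(t+3s).\tag{7}$$

*What a main player sees.* Omitting player $i$ divides $U(w)$ by $1+p_iw$. By (1), for $k\le5$,
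$$g_k=\sum_{l=0}^k(-p_i)^lU_{k-l}+O^*(\vartheta^{15}).\tag{8}$$
Since $p_i\le\vartheta$, it follows that
$$g_3-\tfrac{70}3g_4-\tfrac{200}3g_5=\mu_0-p_i\mu_1-p_i^3+O^*(\vartheta^2|t|+\vartheta^4).\tag{9}$$
In particular, $\mathrm{Own}_i=-\frac53t+O^*(\vartheta^2)$. Also $\mathrm{Read}_i\le O^*(\eta^3)$, because every $\rho_{ij}$ is negative.

*The total mass is small.* If some main player has $p_i>0$, then $\Delta_i\ge-\delta$ gives $t\le O^*(\vartheta^2)$. Thus $\sigma\le O^*(\eta)+O^*(\omega)\sigma$, and so $\sigma=O^*(\eta)$.

Suppose instead that all main players play 0. If some guard has positive probability, let $G_j$ be the last one. At most $j+1$ of her opponents have positive probability, so $\Delta_{G_j}=-\omega_j<-\delta$, which is impossible. Hence $\sigma=0$.

In both cases $\vartheta=O^*(\eta)$, and every guard and main player has $b_{j+2}=O^*(\eta^j)$ for $j\in[14]$. So all guards play 0, and $\mathrm{Read}_i=O^*(\eta^3)$.

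*Refining the estimates.* Every main player now has $\Delta_i=-\frac53t+O^*(\eta^2)$. She also has $p_i<1$, so $\Delta_i\le\delta$ and $t\ge-O^*(\eta^2)$. As $m_1\ge\eta$, some main player has $p_i>0$, and this player has $|\Delta_i|\le\delta$. Therefore $t=O^*(\eta^2)$, and $U_1,\dots,U_5=O^*(\eta^2)$.

With these bounds, (8) and (9) give $\Delta_i=\mu_0+O^*(\eta^3)$. The same player then shows that $\mu_0=O^*(\eta^3)$. By (7), both $\mu_1$ and $U_2$ are $O^*(\eta^3)$ as well. Substituting into (8) and (9) once more,
$$g_1=-p_i+O^*(\eta^2),\qquad g_2=p_i^2+O^*(\eta^3),\qquad g_3-\tfrac{70}3g_4-\tfrac{200}3g_5=\mu_0-p_i^3+O^*(\eta^4).$$
Since $q_{ik}=O^*(\eta^{3-k})$, this proves the formula for $\mathrm{Own}_i$. Finally, $\sum_i\xi_i=t/(\gamma\eta)=O^*(\eta/\gamma)$, which is at most 1 in absolute value. □

*Proof of Lemma 9.* Let $\boldsymbol y=\boldsymbol a+\gamma\boldsymbol\xi$ and $\Xi=\max_i|\xi_i|$. By Lemma 8, the entries of $\boldsymbol y$ are $O^*(1)$. By Lemma 6, $p_Ap_B=\frac18+O^*(\eta)$. Using (1), a main player $i$ therefore has
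$$8\eta^{-j}b_{j+2}=e_j(\boldsymbol y_{-i})+O^*(\eta)\qquad(1\le j\le14).$$
Setting $D_{ij}=(e_j(\boldsymbol y_{-i})-e_j(\boldsymbol a_{-i}))/\gamma$, we obtain
$$\frac{\mathrm{Read}_i}{(\gamma\eta)^3}=\sum_j\rho_{ij}D_{ij}+O^*(\eta/\gamma).$$
For $l\ne i$, the entry $J^i_{j,a_l}$ is the partial derivative of $e_j$ at $\boldsymbol a_{-i}$ in coordinate $l$. Taylor's formula gives $D_{ij}=\sum_{l\ne i}J^i_{j,a_l}\xi_l+O^*(\gamma\Xi^2)$, and hence
$$\sum_j\rho^0_{ij}D_{ij}=\ell_i(\boldsymbol x)-\ell_{i,a_i}\xi_i+O^*(\gamma\Xi^2).$$

Next, let $D=\sum_{j=1}^{14}(e_j(\boldsymbol y)-e_j(\boldsymbol a))/\gamma$, which does not depend on $i$. The identity $e_j(\boldsymbol y)=e_j(\boldsymbol y_{-i})+y_ie_{j-1}(\boldsymbol y_{-i})$ gives
$$\sum_j\big(1+a_i\mathbb 1[j<14]\big)D_{ij}=D-h_i\xi_i+O^*(\gamma\Xi^2).$$
Combine the last three displays with Lemma 8. The extra multiples of $\xi_i$ cancel against $\tilde P_i-P_i$. With $\mu=\mu_0/(\gamma\eta)^3-\Lambda D$, and using $\eta/\gamma^3=\gamma$, we obtain
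$$\frac{\Delta_i}{(\gamma\eta)^3}=\mu+\ell_i(\boldsymbol x)-P_i(\xi_i)+O^*\big(\gamma(1+\Xi^2)\big).\tag{10}$$

It remains to bound $\Xi$. Let $\xi_i$ be the largest variable and $\xi_l$ the smallest. Since the variables sum to at most 1 in absolute value, $\xi_i\ge-1$ and $\xi_l\le1$. By (3), $p_i>0$ and $p_l<1$, so $\Delta_i-\Delta_l\ge-2\delta$. Note that $\delta/(\gamma\eta)^3=\gamma$. Subtracting the two instances of (10) eliminates $\mu$ and gives
$$\Xi^3-1\le\xi_i^3-\xi_l^3\le O^*(1+\Xi^2).$$
Thus $\Xi=O^*(1)$. By (3), every main player mixes, so every main player has $|\Delta_i|\le\delta$. Now (10) says that $\boldsymbol\xi$ is a balanced $O^*(\gamma)$-solution. □

*Proof of Theorem 4.* For two-action anonymous games with explicit payoff tables, computing a $2^{-n^\alpha}$-approximate equilibrium is in PPAD [Liu, 2026, Theorem 1.2]. The tables of our games can be written down in polynomial time, so membership follows.

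For hardness, apply Theorem 3 and Lemma 5 to an End-of-Line instance, and construct the game of Section 4.1. Choose $\omega=2^{-\mathrm{poly}}$ so that the error in Lemma 9 is at most $\delta_0/4$. All coefficients have polynomial bit length. By Lemma 9, Lemma 5 and Theorem 3, every $\delta$-well-supported equilibrium yields a solution of the instance.

Add dummy players with $\Delta_i=-1$ until there are $n$ players. They play 0 in every $\delta$-well-supported equilibrium, so the analysis of the other players is unchanged. At every count, all payoff differences are bounded by $Z=Z_0n^{16}$, where $Z_0=2^{\mathrm{poly}}$ does not depend on $n$. Let action 0 pay $\frac12$, and let action 1 pay $\frac12$ plus the payoff difference divided by $2Z$. The utilities lie in $[0,1]$. The game has degree 16 or is 16-capped, according to the choice of $\hat c$.

Take an $\epsilon$-approximate equilibrium of this normalized game. A player whose expected payoff difference exceeds $\sqrt\epsilon$ in absolute value puts probability less than $\sqrt\epsilon$ on her worse action. Move every such player to her better action. This changes each normalized payoff difference by at most $n\sqrt\epsilon$. The resulting profile is therefore $2Z(n+1)\sqrt\epsilon$-well-supported in the game before normalization. For $\epsilon=2^{-n^\alpha}$ and a large enough polynomial $n$, this quantity is at most $\delta$, which completes the reduction. □
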